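\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Information disclosure by shortest messages:\\ explicit strings and exact values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A sender is connected by open channels to two receivers. Both receivers hold a private string $x$; one of them wants $y$ and the other wants $z$. Vereshchagin proved by diagonalization that for some $x,y,z$ any two shortest messages together disclose information about $x$. We ask whether this happens for explicit strings, and what exactly has to be disclosed.

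Let $x$ be an absolutely irreducible plane curve over a finite field $F$, whose fixed odd characteristic exceeds the degree of $x$. Identify the plane with the quadratic extension $E$ of $F$. Let $y,z$ be a typical pair of vectors over $E$, of large constant dimension, whose inner product lies on $x$. Unless $x$ is a circle with non-zero center, the least disclosure equals, with logarithmic accuracy, the minimum of $\log|F|$ and the Kolmogorov complexity of the \emph{shape} of $x$, that is, of $x$ up to multiplications and automorphisms of $E$. As an application, for every fixed access structure without qualified singletons we give explicit strings for which \emph{every} choice of shortest messages is a secret sharing scheme for $x$, perfect with logarithmic accuracy.
\end{abstract}

\section{Introduction}\label{s1}

Consider a network with one sender and two receivers. The sender has strings $x,y,z$. Each receiver has $x$; the first one must learn $y$ from a message $p$, and the second one must learn $z$ from a message $q$. An eavesdropper reads both messages. The information $I(p,q:x)$ she gains about the receivers' input is called the \emph{private disclosure}. This network appears as Fig.~1(e) in Vereshchagin's paper~\cite{ver}.

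The shortest possible messages have lengths $C(y|x)$ and $C(z|x)$, and neither of them alone has any information about $x$. Nevertheless, it was shown in~\cite{ver} that for some triples the pair of shortest messages has information about $x$, however the messages are chosen. Those triples are the last candidates in a process that watches an enumeration of all programs. The construction does not describe them as typical elements of a simple set, and it gives only a lower bound for the disclosure.

So it is natural to ask: \emph{does forced disclosure occur for explicit strings, and which part of $x$ is then given away?} The usual sources of examples are of no use here. We will see that for typical strings of a given joint type, and for typical geometric configurations from one orbit of a group, shortest messages can hide $x$ entirely.

Here is an example of our answer. Let $F$ be the field of size $3^k$, $k$ odd, and let $E=F(i)$, where $i^2=-1$. Take an incompressible pair of vectors $y,z\in E^m$, where $m$ is a large constant, and write their inner product as $t_1+t_2i$. Define $x$ by one of the equations
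$$
t_1^2+t_2^2=x\qquad\text{or}\qquad t_1^2+x\,t_2^2=1.
$$
The two resulting triples have the same complexity profile. In the first case some shortest messages disclose nothing about $x$. In the second case any shortest messages disclose the whole of $x$. The reason is that all circles are similar, while ellipses are not.

Our results, which hold with logarithmic accuracy, are as follows.
\begin{itemize}
\item Let the characteristic be a fixed odd prime and $m$ a large constant. Let $x$ be an absolutely irreducible curve of degree less than the characteristic, other than a circle with non-zero center. For typical $y,z$ with $y\cdot z\in x$, the least private disclosure of shortest messages is
$$
\min\{C(\text{the shape of }x),\ \log|F|\}.
$$
This is the main result (Theorem~\ref{main}). It holds for every such curve, random or not, and it implies the example above (Theorem~\ref{ellipse}).
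\item The lower bound rests on a combinatorial fact (Theorem~\ref{common}). For two such curves of different shapes, neither a line nor a circle, no relabeling of vertices makes the graphs $\{(y,z)\mid y\cdot z\in x\}$ overlap much more than a random relabeling does.
\item For a fixed number of receivers, one can prescribe which groups of shortest messages reveal $x$ and which reveal nothing. Any monotone rule is possible, provided a single message reveals nothing (Theorem~\ref{sharing}).
\end{itemize}
In the example the disclosure is linear in the length of the strings, as in~\cite{ver}. The constant, about $1/(2m)$, is much smaller than the constant $1/9$ obtained there.

Section~\ref{s2} lists the tools. Section~\ref{s3} gives the definitions, discusses earlier work and proves a general upper bound. The main results are stated and proved in Section~\ref{s4}.

\section{Preliminaries}\label{s2}

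Logarithms are binary. We fix an optimal programming language $U$ and call $p$ a \emph{program for $y$ relative to $x$} if $U(p,x)=y$. The least length of such a program is $C(y|x)$. We let $I(u:v)=C(v)-C(v|u)$ and $I(u:v|w)=C(v|w)-C(v|u,w)$. For objects of complexity $O(n)$, the chain rule and the commutativity of information hold with accuracy $O(\log n)$. An element of a set $S$ that can be enumerated from $w$ has complexity at most $\log|S|+O(1)$ relative to $w$. See~\cite{SUV} for these facts.

Throughout the paper $r$ is a fixed odd prime. We use the following known results.
\begin{itemize}
\item \textbf{Curves.} Let $F$ be a field of size $K=r^k$, and let $P\in F[t_1,t_2]$ be absolutely irreducible of degree less than $r$. Then $P$ has $K+O(\sqrt K)$ zeros in $F^2$ (Weil). Two non-proportional polynomials of this kind have fewer than $r^2$ common zeros (B\'ezout). If $\deg P\ge2$, then the sum of any non-trivial additive character of $F^2$ over the zeros of $P$ is $O(\sqrt K)$ (Bombieri~\cite[Theorem~6]{bom}). Bombieri's theorem applies because a non-zero linear function is non-constant on the curve and has poles of order less than $r$, so it is not of the form $\varphi^r-\varphi$.
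\item \textbf{The Balog--Szemer\'edi--Gowers theorem} (see~\cite{tv}). The \emph{energy} of a finite subset $A$ of an abelian group is the number of solutions of $a_1+a_2=a_3+a_4$ in $A$. If it is at least $|A|^3/R$, then some $A'\subset A$ satisfies $|A'|\ge(2R)^{-O(1)}|A|$ and $|A'+A'|\le(2R)^{O(1)}|A'|$.
\item \textbf{The polynomial Freiman--Ruzsa theorem} (Gowers, Green, Manners and Tao \cite[Theorem~1.1]{ggmt}). If a non-empty finite subset $A$ of a vector space over $\mathbb F_r$ satisfies $|A+A|\le R|A|$, then it is covered by $(2R)^{O(r^3)}$ cosets of a subspace of size at most $|A|$.
\end{itemize}
In the last two results the hidden constants are absolute.

\section{Shortest messages: definitions and previous results}\label{s3}

\subsection{Main definitions}

\begin{definition}
Following~\cite{ver}, we call $(p,q)$ an \emph{$\eps$ information transmission} for $x,y,z$ if each of $C(p|x,y,z)$, $C(q|x,y,z)$, $C(y|p,x)$, $C(z|q,x)$ is less than $\eps$. We call it \emph{$\eps$-economical} if, in addition,
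$$
C(p)<C(y|x)+\eps,\qquad C(q)<C(z|x)+\eps.
$$
\end{definition}

\begin{definition}
If $p,q$ are programs for $y,z$ relative to $x$, their \emph{excess} is the number $|p|+|q|-C(y|x)-C(z|x)$.
\end{definition}

The paper~\cite{ver} also studies the \emph{total disclosure}, which is essentially $C(p,q)$. For an $\eps$ information transmission we have $C(p,q|x)=C(y,z|x)$, and therefore
$$
C(p,q)=C(y,z|x)+I(p,q:x),
$$
both with accuracy $O(\eps+\log n)$ for strings of complexity $O(n)$. Thus our results on private disclosure determine the total disclosure too.

\subsection{Previous results}

Disclosure for a single receiver was studied by An.~Muchnik~\cite{much}. For our network, the closest results are the two existence theorems of~\cite[Section~4.2]{ver}, one for total and one for private disclosure. We know of no earlier explicit example for this network. Quadruples with equal profiles and different minimal $C(p,q)$ were found in~\cite{mv}; there the receivers have different inputs and the lengths of the messages are not restricted.

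Explicit geometric strings are known for other problems, such as extracting mutual information~\cite{cmrsv} and secret key agreement~\cite{gr}. Those proofs use a property of one bipartite graph, for instance its expansion. Our problem requires comparing two graphs under all relabelings of their vertices.

Such comparisons arise in the theory of non-malleable codes. Goldreich and Wigderson~\cite{gw} related non-malleable extractors to graphs that are far from their own relabelings. Aggarwal, Dodis and Lovett~\cite{adl} studied the joint distribution of $y\cdot z$ and $f(y)\cdot g(z)$ over prime fields, by cutting the maps into affine pieces with the help of additive combinatorics. We borrow that method for Lemma~\ref{pieces} and the first step of the proof of Theorem~\ref{common}. Over our fields the pieces are affine only over the prime subfield, and the later steps recover from them a similarity of the plane.

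\subsection{Symmetric triples}

Suppose that from a string $x$ one can compute a bipartite graph $G_x\subset Y_x\times Z_x$, with $x$ and the vertices of length $O(n)$. Then shortest messages need not disclose more than the isomorphism type of $G_x$.

\begin{lemma}\label{upper}
Let $(y,z)\in G_x$, and let $C(y|x)$, $C(z|x)$, $C(y,z|x)$ be equal to $\log|Y_x|$, $\log|Z_x|$, $\log|G_x|$ with accuracy $O(\log n)$. Let $C(x^*|x)=O(\log n)$, and let $G_{x^*}$ be isomorphic to $G_x$ with the sides preserved. Then some $O(\log n)$-economical transmission satisfies $I(p,q:x)\le C(x^*)+O(\log n)$.
\end{lemma}
\begin{proof}
Find the first isomorphism by exhaustive search. Let $p,q$ be the ordinal numbers of the images of $y,z$ in $Y_{x^*},Z_{x^*}$. This transmission is $O(\log n)$-economical. With accuracy $O(\log n)$ we have $C(p,q)\le C(x^*)+\log|G_x|$ and $C(p,q|x)\ge C(y,z|x)=\log|G_x|$. Subtract the second inequality from the first.
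\end{proof}

\begin{remark}
Let a group act on three sets of strings of length $O(n)$, and let $S$ be an orbit of triples with $C(S)=O(\log n)$. Then the graphs $G_x=\{(y,z)\mid(x,y,z)\in S\}$, with isolated vertices removed, are biregular and pairwise isomorphic. So for a triple in $S$ of complexity $\log|S|-O(\log n)$ the lemma applies, with $x^*$ the first possible value of $x$, and gives disclosure $O(\log n)$. This covers strings of a given joint type (permute the positions) and configurations of subspaces that form one orbit of a linear group.
\end{remark}

\section{Main results}\label{s4}

\subsection{Curves and their shapes}

Let $F$ be the field of size $K=r^k$ and let $n=\log K$. Choose the first $\kappa\in F$ such that $-\kappa$ is not a square, and let $E=F(\theta)$, where $\theta^2=-\kappa$. We identify $t=t_1+t_2\theta\in E$ with the point $(t_1,t_2)\in F^2$ and write $\bar t=t_1-t_2\theta$. Let
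$$
H=E^m,\qquad h=\log|H|=2mn,\qquad y\cdot z=y_1z_1+\dots+y_mz_m\in E.
$$
From now on $m$ is a constant with $m\ge m_0(r)$; the number $m_0(r)$ is chosen in Section~\ref{s43}. Constants in $O(\cdot)$ may depend on $r$, on $m$ and on the constants in the hypotheses, but not on $k$. We may therefore assume that $k$ is large.

A \emph{curve} is the set of zeros in $E=F^2$ of an absolutely irreducible polynomial over $F$ of degree less than $r$. By the theorems of Weil and B\'ezout, the curve determines the polynomial up to a factor, so it is encoded by a string of length $O(n)$. A \emph{circle} with center $t_0$ is a curve $(t-t_0)(\bar t-\bar t_0)=w$, where $w\in F\setminus\{0\}$. We call a curve \emph{rigid} if it is neither a line nor a circle.

Let $\sigma$ be one of the $2k$ automorphisms of $E$, and let $\lambda,e\in E$, $\lambda\ne0$. The map $t\mapsto\lambda\sigma(t)+e$ takes curves to curves of the same degree.

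\begin{definition}
Curves $x,x'$ have \emph{the same shape} if $x'=\lambda\sigma(x)$ for some $\lambda\neq0$ and $\sigma$. (Translations are not allowed.) The lexicographically first curve of the same shape as $x$ is denoted by $x^*$.
\end{definition}

For a curve $x$ let
$$
G_x=\{(y,z)\in H\times H\mid y\cdot z\in x\}.
$$
Every non-zero vertex of this graph has degree $|H||x|/K^2$, hence $\log|G_x|=2h-n+O(1)$. We call $(y,z)\in G_x$ \emph{typical for $x$} if $C(y,z|x)\ge\log|G_x|-O(\log n)$. For a typical pair the chain rule gives, with accuracy $O(\log n)$,
\begin{equation}\label{profile}
C(y|x)=C(z|x)=h,\qquad C(y,z|x)=2h-n.
\end{equation}

\begin{theorem}\label{main}
Let $x$ be a curve that is not a circle with non-zero center, and let $(y,z)$ be typical for $x$.

(1) Some $O(\log n)$-economical transmission satisfies
$$
I(p,q:x)\le\min\{C(x^*),n\}+O(\log n).
$$

(2) Every $\eps$-economical transmission satisfies
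$$
I(p,q:x)\ge\min\{C(x^*),n\}-O(\eps+\log n).
$$

(3) Any programs $p,q$ for $y,z$ relative to $x$ with excess $s$ satisfy
$$
I(p,q:x)\ge\min\{C(x^*),n-s\}-O(\log n).
$$
\end{theorem}

The proofs of (2) and (3) do not use the smallness of $C(p,q|x,y,z)$, so private randomness does not help the sender. They rely on the next theorem, which is proved in Section~\ref{s43}.

\begin{theorem}\label{common}
Let $x,x'$ be rigid curves of different shapes, and let $f,g$ be any permutations of $H$. Then the number of pairs $(y,z)$ with
$$
y\cdot z\in x,\qquad f(y)\cdot g(z)\in x'
$$
is $O(n|H|^2/K^2)$.
\end{theorem}

For random $f,g$ the expected number of such pairs is of order $|H|^2/K^2$, so the bound is tight up to the factor $n$.

\begin{proof}[Proof of Theorem~\ref{main}]
(1) If $x^*=\lambda\sigma(x)$, then $(y,z)\mapsto(\lambda\sigma(y),\sigma(z))$ is an isomorphism of $G_x$ onto $G_{x^*}$. So Lemma~\ref{upper} gives the bound $C(x^*)$. To get the bound $n$, let $p,q$ be the first shortest programs for $y,z$ relative to $x$ that appear in an enumeration. By~\eqref{profile}, we have $C(p,q)\le2h$ and $C(p,q|x)\ge2h-n$ with accuracy $O(\log n)$.

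(3) Lines have only two shapes, those of $F$ and $F+\theta$. Circles with center $0$ have one shape, since $\lambda\bar\lambda$ takes all non-zero values in $F$. In these cases $C(x^*)=O(\log n)$ and there is nothing to prove.

So let $x$ be rigid. We may assume that $s\le n$. By~\eqref{profile},
$$
|p|+|q|-C(p,q|x)\le n+s+O(\log n).
$$
Apply Lemma~\ref{key}, which follows this proof. Its second alternative gives $I(p,q:x)\ge n-s-O(\log n)$. Its first alternative gives
$$
C(x|p,q)\le C(x|x^*)+O(\log n)=C(x)-C(x^*)+O(\log n),
$$
because $x^*$ is computable from $x$. That is, $I(p,q:x)\ge C(x^*)-O(\log n)$.

(2) We may assume that $\eps\le n$. Join the first shortest program for $p$ with a shortest program for $y$ relative to $(p,x)$. We get a program $p'$ for $y$ relative to $x$ such that $|p'|\le C(y|x)+2\eps+O(\log n)$ and $C(p'|p)\le\eps+O(\log n)$. Define $q'$ likewise. Then $I(p,q:x)\ge I(p',q':x)-2\eps-O(\log n)$, and it remains to apply~(3) to $p',q'$.
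\end{proof}

\begin{lemma}\label{key}
Let $x$ be a rigid curve, let $(y,z)\in G_x$, and let $C(y|x),C(z|x)\ge h-O(\log n)$. Let $p,q$ be programs of length $O(n)$ for $y,z$ relative to $x$, and let $\Delta=|p|+|q|-C(p,q|x)$. Then
$$
C(x^*|p,q)=O(\log n)\qquad\text{or}\qquad I(p,q:x)\ge2n-\Delta-O(\log n).
$$
\end{lemma}
\begin{proof}
We will look at another curve $u$ that is consistent with the same messages. This is the familiar device of taking a copy of $x$ over $(p,q)$; cf.~\cite{mmrv}.

Let $i$ be the least natural number such that $y$ has at most $2^i$ programs of length $|p|$ relative to $x$. The strings with more than $2^{i-1}$ such programs can be enumerated, and there are fewer than $2^{|p|-i+1}$ of them. Hence $C(y|x)\le|p|-i+O(\log n)$, that is, $i\le|p|-h+O(\log n)$. Define $j\le|q|-h+O(\log n)$ in the same way for $z$ and $q$.

For each rigid curve $u$ define a partial map $\varphi_u\colon\{0,1\}^{|p|}\to H$. We let $\varphi_u(p')=v$ if $p'$ is among the first $2^i$ enumerated programs of length $|p|$ for $v$ relative to $u$. Define $\psi_u\colon\{0,1\}^{|q|}\to H$ similarly, using $2^j$. Let
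$$
T_u=\{(p',q')\mid(\varphi_u(p'),\psi_u(q'))\in G_u\}.
$$
This set can be enumerated from $u$ and $O(\log n)$ further bits, which do not depend on $u$. Note that $(p,q)\in T_x$.

Assume that $u$ and $x$ have different shapes. Consider the bipartite multigraph on two copies of $H$ that has an edge $(\varphi_x(p'),\varphi_u(p'))$ for each $p'$ on which both maps are defined. Its degrees are at most $2^i$. By K\H{o}nig's edge coloring theorem it splits into $2^i$ matchings, and each matching extends to a permutation of $H$. In the same way the strings $q'$ split into $2^j$ matchings. Applying Theorem~\ref{common} to each pair of matchings, we get $|T_x\cap T_u|\le2^{i+j}\cdot O(n|H|^2/K^2)$. Therefore, if $(p,q)\in T_u$, then
\begin{equation}\label{two}
C(p,q|x,u)\le|p|+|q|-2n+O(\log n).
\end{equation}

Now let $A$ be the set of all rigid curves $u$ with $C(u)\le C(x)$ and $(p,q)\in T_u$. It contains $x$ and can be enumerated from $p,q$ and $O(\log n)$ bits. So $\log|A|\ge C(x|p,q)-O(\log n)$.

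Case 1: at least half of the curves in $A$ have the shape of $x$. Let $a=\lfloor\log|A|\rfloor$. At most four shapes have $2^{a-1}$ or more representatives in $A$. They can be enumerated given $a$, and the shape of $x$ is one of them. Hence $C(x^*|p,q)=O(\log n)$.

Case 2: more than half of the curves in $A$ have other shapes. By counting, one of those curves $u$ satisfies $C(u|p,q,x)\ge\log|A|-O(1)$. Ignoring terms $O(\log n)$, we obtain
\begin{align*}
I(p,q:x)=C(x)-C(x|p,q)&\ge C(u|x)-C(u|p,q,x)\\
&=C(p,q|x)-C(p,q|x,u)\ge2n-\Delta.
\end{align*}
Here we used $C(u|x)\le C(u)\le C(x)$, then the commutativity of information, and then~\eqref{two}.
\end{proof}

\begin{remark}
The bound in part (3) vanishes at $s=n$, and indeed $n$ extra bits remove the disclosure. For a typical pair, $t=y\cdot z$ is non-zero. Let $p$ consist of the vector $y/t$ and the ordinal number of $t$ on the curve $x$, and let $q=z$. Since $(y/t)\cdot z=1$, we have $C(p,q)\le(2h-2n)+n+O(\log n)$. By~\eqref{profile}, this means that $I(p,q:x)=O(\log n)$.
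\end{remark}

\subsection{Circles and ellipses}

For $w\in F\setminus\{0,\kappa\}$ let $x_w$ be the curve $t_1^2+wt_2^2=1$, which we call an \emph{ellipse}.

\begin{lemma}\label{conic}
The curve $x_w$ is rigid, and $C(x_w|x_w^*)=O(\log n)$.
\end{lemma}
\begin{proof}
In terms of $t,\bar t$ its equation is $(\kappa-w)(t^2+\bar t^2)+2(\kappa+w)t\bar t=4\kappa$, so it is not a circle. For a conic $at^2+\bar a\bar t^2+bt\bar t=c$ with $a\ne0$, let $J=b^2/(a\bar a)$. Multiplying the conic by $\lambda$ preserves $J$, and applying $\sigma$ replaces $J$ by $\sigma(J)$. For $x_w$ we have $J=4(\kappa+w)^2/(\kappa-w)^2$, and this function of $w$ takes each value at most twice. Hence at most $4k$ ellipses have a given shape.
\end{proof}

Thus for $x=x_w$ the least disclosure of shortest messages is $C(w)+O(\log n)$. In particular, it takes every value between $0$ and $n$ with this accuracy. We can now justify the example from the Introduction.

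\begin{theorem}\label{ellipse}
Let $y,z\in H$ satisfy $C(y,z)\ge2h-O(\log n)$. Write $y\cdot z=t_1+t_2\theta$ and let
$$
w_1=t_1^2+\kappa t_2^2,\qquad w_2=(1-t_1^2)/t_2^2.
$$
The triples $(w_1,y,z)$ and $(w_2,y,z)$ have the same profile with accuracy $O(\log n)$, and both $w_1$ and $w_2$ have complexity $n+O(\log n)$. For the first triple, some $O(\log n)$-economical transmission has private disclosure $O(\log n)$. For the second triple, any programs $p,q$ for $y,z$ relative to $w_2$ with excess $s$ satisfy
$$
C(w_2|p,q)\le s+O(\log n).
$$
\end{theorem}
\begin{proof}
Each of the events $t_2=0$, $w_2=0$, $w_2=\kappa$ confines $(y,z)$ to a simple set of size $O(|H|^2/K)$, so none of them occurs. Let $x$ be either the circle $t\bar t=w_1$ or the ellipse $x_{w_2}$. With accuracy $O(\log n)$ we have
$$
2h\le C(x)+C(y,z|x),\qquad C(x)\le n,\qquad C(y,z|x)\le2h-n.
$$
Hence all three are equalities, and $(y,z)$ is typical for $x$. Together with~\eqref{profile} this determines the profile:
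$$
C(x)=n,\quad C(y)=C(z)=h,\quad C(x,y)=C(x,z)=h+n,\quad C(y,z)=C(x,y,z)=2h.
$$
For the circle $C(x^*)=O(\log n)$, and we apply Theorem~\ref{main}(1). For the ellipse $C(x^*)=n+O(\log n)$ by Lemma~\ref{conic}, and we apply Theorem~\ref{main}(3).
\end{proof}

\subsection{Common subgraphs}\label{s43}

In this section we prove Theorem~\ref{common}. We regard $H$ as a vector space of dimension $d=2mk$ over $\mathbb F_r$; linear maps and ranks are taken over $\mathbb F_r$. Let $\Tr\colon E\to\mathbb F_r$ be the trace and let $\chi(t)=\exp(2\pi\sqrt{-1}\,\Tr(t)/r)$. The adjoint of an operator $M$ with respect to the non-degenerate form $\Tr(y\cdot z)$ is denoted by $M^*$. An element $a\in E$ also stands for the operator of multiplication by $a$. This operator is self-adjoint, and it has rank $d$ unless $a=0$.

We need three lemmas.

\begin{lemma}\label{pieces}
There is a constant $c$, depending only on $r$, with the following property. For every permutation $f$ of $H$ there is a partition $H=Y_0\cup Y_1\cup\dots\cup Y_L$, where $L\le K^c$ and $Y_0$ may be empty, such that
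\begin{itemize}
\item the set $\{(y,f(y))\mid y\in Y_0\}$ has energy at most $K^{-16}|H|^3$;
\item on each $Y_i$ with $i\ge1$, the map $f$ coincides with an invertible affine map.
\end{itemize}
\end{lemma}
\begin{proof}
We remove pieces from $H$ one by one. Let $\Gamma$ be the graph of $f$ on the remaining set, and suppose that its energy exceeds $K^{-16}|H|^3$. Then $K^{-6}|H|\le|\Gamma|\le|H|$. By the Balog--Szemer\'edi--Gowers and polynomial Freiman--Ruzsa theorems, there is a subspace $S\subset H\times H$ with $|S|\le|H|$, one of whose cosets contains at least $|H|/R$ points of $\Gamma$. Here $R=K^{c_0}$, and $c_0$ depends only on $r$.

These points have distinct first coordinates and distinct second coordinates. So both projections of $S$ have size at least $|H|/R$. Hence the subspaces $S_1=S\cap(0\times H)$ and $S_2=S\cap(H\times0)$ have size at most $R$. Let $S'$ be a complement of $S_1+S_2$ in $S$. It is the graph of a linear bijection between two subspaces of $H$, and this bijection extends to an invertible operator on $H$. Some coset of $S'$ contains at least $|H|/R^3$ points of $\Gamma$, and they give the next piece. The process stops after at most $R^3$ steps.
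\end{proof}

\begin{lemma}\label{stab}
For rigid curves $x,x'$ there are $O(n)$ triples $(\sigma,\lambda,e)$ with $\lambda\sigma(x)+e=x'$.
\end{lemma}
\begin{proof}
There are $2k$ automorphisms $\sigma$. So it suffices to show that the group of maps $t\mapsto\lambda t+e$ preserving $x'$ has fewer than $r^2$ elements.

This group contains no non-trivial translation. Otherwise $x'$ would have $r$ collinear points and would be a line, as its degree is less than $r$. Hence the group embeds in the multiplicative group of $E$ and is cyclic. If it is non-trivial, move the origin to the fixed point of its generator, which then becomes $t\mapsto\lambda t$.

Write the equation of $x'$ as $P(t,\bar t)=0$. The polynomial $P(\lambda t,\bar\lambda\bar t)$ is proportional to $P$. So if the exponent vectors of two monomials of $P$ differ by $(\alpha,\beta)$, then $\lambda^\alpha\bar\lambda^\beta=1$. Conjugation gives $\bar\lambda^\alpha\lambda^\beta=1$, and the two equalities imply $\lambda^{\alpha^2-\beta^2}=1$. If $|\alpha|\ne|\beta|$ for some two monomials, the order of $\lambda$ is less than $r^2$, as required.

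Otherwise, any two exponent vectors lie on a line of slope $\pm1$. Since the sides of a triangle have three different slopes, all exponent vectors lie on one such line. Then $P$ is homogeneous, or is a monomial times a polynomial in $t\bar t$. Being absolutely irreducible, it defines a line or a circle, a contradiction.
\end{proof}

The third lemma is a case of the dot product estimate of Hart and Iosevich~\cite{hi}.

\begin{lemma}\label{inc}
Let $A,B\subset E^{2m}$ have size $|H|$, and let $e\ne0$. Then $a\cdot b=e$ for at most $2|H|^2/K$ pairs $(a,b)\in A\times B$.
\end{lemma}
\begin{proof}
Let $a$ be uniformly distributed in $E^{2m}$, a set of size $|H|^2$. Each event $a\cdot b=e$ has probability at most $K^{-2}$. For distinct $b$'s these events are independent or disjoint, as $e\ne0$. So the number of $b\in B$ with $a\cdot b=e$ has mean and variance at most $|B|/K^2$. By the Cauchy--Schwarz inequality, its sum over $a\in A$ is at most
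$$
|A||B|/K^2+\sqrt{|A|\cdot|H|^2\cdot|B|/K^2}\le2|H|^2/K.\qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{common}]
Take $c$ from Lemma~\ref{pieces} and let $m_0(r)=20(2c+4)$. Let $Y_0,Y_1,\dots$ and $Z_0,Z_1,\dots$ be the partitions given by that lemma for $f$ and $g$. For $X\subset H\times H$ define
\begin{align*}
\mu_X(t,t')&=|H|^{-2}\,\bigl|\{(y,z)\in X\mid y\cdot z=t,\ f(y)\cdot g(z)=t'\}\bigr|,\\
\hat\mu_X(a,b)&=\sum_{t,t'\in E}\mu_X(t,t')\chi(at+bt').
\end{align*}
Let $w_X=|X|/|H|^2$, so that $|\hat\mu_X(a,b)|\le w_X$. We have to prove that $\mu_{H\times H}(x\times x')=O(n/K^2)$.

Let $S_x(a)=\sum_{t\in x}\chi(-at)$. This sum is $O(K)$ for $a=0$, and it is $O(\sqrt K)$ for $a\ne0$ by Bombieri's theorem. Fourier inversion gives
\begin{equation}\label{fourier}
\mu_X(x\times x')=K^{-4}\sum_{a,b\in E}\hat\mu_X(a,b)S_x(a)S_{x'}(b).
\end{equation}
For any $\eta$, the terms with $|\hat\mu_X(a,b)|\le\eta$ together contribute $O(\eta K^2)$.

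\medskip
\emph{Step 1: the pieces $Y_0$ and $Z_0$.} Let $X=Y_0\times H$, and for $v,v'\in H$ let
$$
\Phi(v,v')=\sum_{y\in Y_0}\chi(y\cdot v+f(y)\cdot v').
$$
The sum of $|\Phi|^4$ over $H\times H$ is $|H|^2$ times the energy of the graph of $f$ on $Y_0$. If $(a,b)\ne(0,0)$, the map $z\mapsto(az,bg(z))$ is injective. So by H\"older's inequality
$$
|\hat\mu_X(a,b)|\le|H|^{-2}\sum_z|\Phi(az,bg(z))|\le|H|^{-2}|H|^{3/4}\bigl(K^{-16}|H|^5\bigr)^{1/4}=K^{-4}.
$$
By~\eqref{fourier}, $\mu_X(x\times x')=O(K^{-2})$. The same holds for $X=H\times Z_0$.

\medskip
\emph{Step 2: affine rectangles.} Now let $X=Y_i\times Z_j$ with $i,j\ge1$. Let $M,N$ be the linear parts of $f$ on $Y_i$ and of $g$ on $Z_j$. On $X$ we have
$$
\Tr\bigl(a\,y\cdot z+b\,f(y)\cdot g(z)\bigr)=\Tr\bigl(y\cdot(a+M^*bN)z\bigr)+(\text{a function of }y)+(\text{a function of }z).
$$
For any operator $A$, the matrix with entries $\chi(y\cdot Az)$ has spectral norm $|H|r^{-\rk(A)/2}$: the inner product of its columns $z,z'$ is $|H|$ if $Az=Az'$, and is $0$ otherwise. Therefore
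$$
|\hat\mu_X(a,b)|\le r^{-\rk(a+M^*bN)/2}.
$$
Let $\rho=d/20$. Call a pair $(a,b)$ \emph{heavy} if $\rk(a+M^*bN)\le\rho$. For all other pairs,
$$
|\hat\mu_X(a,b)|\le\eta,\qquad\text{where }\eta=K^{-m/20}\le K^{-2c-4}.
$$
Distinct heavy pairs differ in both coordinates, since otherwise the difference of their operators would be invertible and have rank at most $2\rho$. As $(0,0)$ is heavy, every other heavy pair has $a\ne0$ and $b\ne0$.

If there are at most $K$ heavy pairs, then~\eqref{fourier} gives
\begin{equation}\label{few}
\mu_X(x\times x')\le K^{-4}w_X\bigl(O(K^2)+K\cdot O(K)\bigr)+O(\eta K^2)=O(w_X/K^2+\eta K^2).
\end{equation}

\medskip
\emph{Step 3: many heavy pairs yield a similarity.} Suppose that there are more than $K$ heavy pairs. We will find an automorphism $\sigma$ and an element $\lambda\ne0$ such that all heavy pairs lie in
$$
\Lambda=\{(a,b)\mid\sigma(a)+\lambda b=0\}.
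$$
Let the \emph{distance} between two operators be the rank of their difference. Distances add up (at most) under sums and products, and they are preserved under inversion.

We use a pigeonhole argument from sum-product theory (cf.~\cite{bkt}). Let $\alpha\in E$. There are more than $K^2=|E|$ ways to choose first coordinates $a_1,a_2$ of heavy pairs. So $a_1+\alpha a_2=a_3+\alpha a_4$ for two different choices. Then $a_2\ne a_4$ and $\alpha=a'/a''$, where $a'=a_1-a_3$ and $a''=a_4-a_2$. Let $b',b''$ be the corresponding differences of second coordinates; note that $b''\ne0$. The operators $a',a''$ are within distance $2\rho$ of $-M^*b'N$ and $-M^*b''N$, respectively. Hence $\alpha$ is within distance $4\rho$ of $N^{-1}(b'/b'')N$.

Thus for every $\alpha$ we can choose $\sigma(\alpha)\in E$ with
\begin{equation}\label{conj}
\rk\bigl(\alpha-N^{-1}\sigma(\alpha)N\bigr)\le4\rho.
\end{equation}
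It follows that each of the field elements
$$
\sigma(1)-1,\qquad\sigma(\alpha+\beta)-\sigma(\alpha)-\sigma(\beta),\qquad\sigma(\alpha\beta)-\sigma(\alpha)\sigma(\beta)
$$
has rank at most $12\rho<d$. So they are all zero, and $\sigma$ is an automorphism of $E$.

Fix a non-zero heavy pair $(a_0,b_0)$ and let $\lambda=-\sigma(a_0)/b_0$. By~\eqref{conj}, any $a=a_0\cdot(a/a_0)$ is within distance $5\rho$ of
$$
-M^*b_0N\cdot N^{-1}\sigma(a/a_0)N=M^*(\sigma(a)/\lambda)N.
$$
If $(a,b)$ is heavy, then $M^*(b+\sigma(a)/\lambda)N$ has rank at most $6\rho<d$. Hence $(a,b)\in\Lambda$, as claimed.

\medskip
\emph{Step 4: rectangles with a similarity.} In the situation of Step~3, let $\nu_X(e)$ be the number of pairs $(y,z)\in X$ with
\begin{equation}\label{sim}
f(y)\cdot g(z)=\lambda\sigma(y\cdot z)+e,
\end{equation}
divided by $|H|^2$. The trace is invariant under $\sigma$. So for $(a,b)\in\Lambda$ we have $\chi(at+bt')=\chi(b(t'-\lambda\sigma(t)))$, and therefore $\hat\mu_X(a,b)=\sum_e\nu_X(e)\chi(be)$. Each $b\in E$ occurs in exactly one pair from $\Lambda$, and no pair outside $\Lambda$ is heavy. By Fourier inversion,
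$$
\mu_X(t,t')\le K^{-2}\nu_X(t'-\lambda\sigma(t))+\eta.
$$
Summing over $x\times x'$, we get
\begin{equation}\label{many}
\mu_X(x\times x')\le K^{-2}\sum_e\nu_X(e)\,\bigl|(\lambda\sigma(x)+e)\cap x'\bigr|+O(\eta K^2).
\end{equation}
Call a triple $(\sigma,\lambda,e)$ \emph{exceptional} if $\lambda\sigma(x)+e=x'$. The intersection in~\eqref{many} has $O(K)$ points for exceptional triples. For all other triples it has fewer than $r^2$ points, by B\'ezout's theorem.

\medskip
\emph{Step 5: summation.} Add the bounds~\eqref{few} and~\eqref{many} over all affine rectangles. These rectangles are disjoint, and there are at most $K^{2c}$ of them. So the terms $O(w_X/K^2)$, the terms $O(\eta K^2)$ and the non-exceptional terms of~\eqref{many} sum to $O(K^{-2})$.

An exceptional triple contributes at most $O(1/K)$ times the fraction of all pairs $(y,z)\in H\times H$ that satisfy~\eqref{sim}. Since $x$ and $x'$ have different shapes, $e\ne0$ in such a triple. Equation~\eqref{sim} says that the vectors $(f(y),\sigma(y))$ and $(g(z),-\lambda\sigma(z))$ in $E^{2m}$ have inner product $e$. By Lemma~\ref{inc}, the fraction is at most $2/K$. By Lemma~\ref{stab}, there are $O(n)$ exceptional triples, so they contribute $O(n/K^2)$ in total. Together with Step~1, this proves the theorem.
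\end{proof}

\subsection{The network with many receivers}

Now let there be $l$ receivers, where $l$ is a constant. All of them hold $x$, and receiver $i$ needs $y_i$. An \emph{access structure} is an upward closed family of non-empty subsets of $\{1,\dots,l\}$, which are called \emph{qualified}. For a set $B$ we write $p_B$ for the tuple $(p_i)_{i\in B}$, and similarly $y_B$.

In secret sharing (see~\cite{kaced} for the algorithmic version), a dealer designs the shares so that qualified sets learn the secret and other sets learn nothing. We show that the mere requirement to be brief can force the sender to act as such a dealer. A single shortest program has no information about $x$, so qualified singletons have to be excluded.

\begin{theorem}\label{sharing}
Fix an access structure without qualified singletons. For every ellipse $x$ there are strings $y_1,\dots,y_l$ of length $O(n)$ with the following property. Let $p_i$ be any programs for $y_i$ relative to $x$, of total length $\sum_iC(y_i|x)+s$. Then
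\begin{align*}
C(x|p_B)&\le s+O(\log n)&&\text{for every qualified }B,\\
I(p_B:x)&\le s+O(\log n)&&\text{for every unqualified }B.
\end{align*}
The strings $y_i$ can be taken from any typical solution of the system~\eqref{system} below. The hidden constants depend on $l$.
\end{theorem}
\begin{proof}
As in the scheme of Benaloh and Leichter~\cite{bl}, we treat each minimal qualified set $A$ separately. Choose an element $i(A)\in A$, introduce vectors $v_{A,i}\in H$ for $i\in A$, and impose the conditions
\begin{equation}\label{system}
v_{A,i(A)}\cdot\sum_{i\in A\setminus\{i(A)\}}v_{A,i}\ \in\ x\qquad\text{for all minimal qualified }A.
\end{equation}
Take a typical solution, that is, one whose complexity relative to $x$ is within $O(\log n)$ of the logarithm of the number of solutions. Let $y_i$ be the tuple of all vectors $v_{A,i}$ with $A\ni i$, and let $d_i$ be the number of these vectors. Let $j(B)$ be the number of minimal qualified subsets of $B$. In the rest of the proof we ignore terms $O(\log n)$.

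The conditions involve disjoint groups of vectors, and each of them holds for a fraction $\Theta(1/K)$ of the values of its vectors. If all vectors but one in a condition are fixed, its left-hand side is an $E$-affine function of the remaining vector, either onto $E$ or identically zero. As $0\notin x$, the condition then holds for a fraction $O(1/K)$ of the values of that vector. So, given $x$ and $y_B$, we can describe the remaining vectors while saving $n$ bits for each $A\not\subset B$. By typicality,
$$
C(y_B|x)\ge h\sum_{i\in B}d_i-j(B)n.
$$
In particular, $C(y_i|x)=hd_i$. Since $|p_i|\ge C(y_i|x)$ for all $i$ and $C(p_B|x)\ge C(y_B|x)$, we obtain
\begin{equation}\label{delta}
\sum_{i\in B}|p_i|-C(p_B|x)\le j(B)n+s.
\end{equation}
If $B$ is unqualified, then $j(B)=0$, and~\eqref{delta} gives $I(p_B:x)\le s$.

It remains to consider a minimal qualified set $A$. As $C(x)\le n$, we may assume that $s\le n$. Let $y,z$ be the two factors in the condition for $A$, so that $(y,z)\in G_x$. The sets $\{i(A)\}$ and $A\setminus\{i(A)\}$ are unqualified, so their tuples of vectors are incompressible relative to $x$. Hence $C(y|x)=C(z|x)=h$.

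By adding $O(\log n)$ bits, turn $p_{i(A)}$ into a program $p$ for $y$ relative to $x$. Likewise, turn the concatenation of the other $p_i$, $i\in A$, into a program $q$ for $z$. Since $j(A)=1$, inequality~\eqref{delta} gives $\Delta\le n+s$ in Lemma~\ref{key}. In the first alternative of that lemma, $C(x|p_A)=0$ by Lemma~\ref{conic}. In the second alternative, $C(x|p_A)\le C(x)-(n-s)\le s$.
\end{proof}

\section{Open questions}

1) Does Theorem~\ref{main} hold for circles with non-zero center? Our proof fails for them at Lemma~\ref{stab}. A similar problem arises when $y,z$ are typical points of the unit sphere and $x$ is their inner product. A sphere has no dilations; must shortest messages disclose the distance between its points?

2) We need a fixed characteristic and a large dimension $m$, because of the exponent in the polynomial Freiman--Ruzsa theorem. Does the formula hold for $m=2$, or over large prime fields $F$?

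3) For a random ellipse, the least disclosure is $n$ at excess $0$ and is $0$ at excess $n$. In between it is at least $n-s$. What is its exact value?

\end{document}
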